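\documentclass[english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\q}{\bm{q}}
\newcommand{\Y}{\bm{Y}}

\begin{document}

\title{A Short Proof of Monotonicity and Convergence for Multi-sample Semi-implicit Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-implicit distributions give flexible approximations to phylogenetic posteriors, at the price of a marginal density that must be estimated from extra samples.
Xie, Matsen, Suchard and Zhang showed that the resulting multi-sample objectives increase with the number of extra samples and approach the usual multi-sample lower bound from below.
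Their proof expresses each gap as a Kullback-Leibler divergence, using auxiliary densities on the joint space of all particles.
In this work, we replace that construction with a one-line symmetry identity for a single particle, after which both inequalities are instances of Jensen's inequality.
The same argument justifies the passage to the limit under the expectation whenever at least one of the objectives is finite.
An example shows that this condition, which is tacit in the original statement, cannot be removed.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Variational Bayesian phylogenetic inference (VBPI) fits a distribution over tree topologies and branch lengths by maximizing a lower bound on the log marginal likelihood \citep{zhang2019}.
The usual objective is the expected logarithm of an average of $K$ importance weights \citep{burda2016}.
These weights involve the variational density, which is unavailable when the distribution is a mixture over a hidden variable.
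One then estimates the density at each particle from the hidden variable that generated it, together with $J$ extra samples.
It is natural to ask whether the new objective is still a lower bound, whether it improves with $J$, and whether it recovers the original objective in the limit.

Objectives of this kind were proposed by \citet{yin2018} for semi-implicit variational inference, and \citet{molchanov2019} established the lower bound property for $K=1$.
\citet{sobolev2019} allowed the extra samples to come from a reverse model and treated all three questions for $K=1$.
They also showed that the version with general $K$ bounds the log marginal likelihood.
Monotonicity in $J$ is less immediate for $K>1$, because the logarithm no longer separates the density estimates from one another.
\citet[Theorems 2 and 3]{xie2024} addressed this case by writing the gaps as Kullback-Leibler (KL) divergences between distributions on all $K$ particles.
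Theirs is the only earlier proof for general $K$ that we know of.

Several nearby ideas are well established.
Changing the law of one distinguished sample and then using symmetry is a standard device in importance sampling \citep{andrieu2010,domke2018}, and it is also used by \citet{xie2024}.
It gives unbiased estimates of a reciprocal density, a fact developed in generality by \citet[Theorem 1]{lew2022}.
Conditioning one sample average on the next is the basis of the backward martingale proof of the strong law of large numbers \citep[Section 4.7]{durrett2019}.
Finally, \citet{mattei2022} advocated comparing Monte Carlo objectives through all concave functions at once, and explained monotonicity in $K$ in this way.

In this work, we combine these ideas into a short proof of the theorems of \citet{xie2024}.
The step that we add is to condition the \emph{reciprocal} of one density estimate on the next estimate.
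The resulting inequality concerns a single particle and is preserved by sums, so general $K$ costs no more than $K=1$.
None of the results on variational bounds mentioned above is assumed.
We use only Jensen's inequality, the strong law of large numbers, Fatou's lemma and dominated convergence.

Section \ref{sec:background} defines the objectives.
Section \ref{sec:method} proves the single-particle inequality and states the theorem, whose deduction is written out in Appendix \ref{app:proof}.
Section \ref{sec:examples} examines the finiteness condition and compares the two proofs, and Section \ref{sec:conclusion} gives some closing remarks.

\section{Background}\label{sec:background}

\subsection{Variational Bayesian Phylogenetic Inference}
Let $\Y$ be the observed sequences, and let $\x=(\tau,\q)$ be a tree with topology $\tau$ and branch lengths $\q$.
The model has joint density $P(\x,\Y)=P(\Y|\tau,\q)P(\tau,\q)$ and marginal likelihood $P(\Y)<\infty$.
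For a variational density $Q(\x)=Q_{\bm{\phi}}(\tau)Q_{\bm{\psi}}(\q|\tau)$ and independent draws $\x^1,\ldots,\x^K$ from it, the \emph{multi-sample lower bound} (MLB) is
\begin{equation}\label{eq:mlb}
L^K=\E\log\left(\frac1K\sum_{k=1}^K\frac{P(\x^k,\Y)}{Q(\x^k)}\right).
\end{equation}
All parameters are arbitrary but fixed, and we omit them from the notation for the bounds.

\subsection{Semi-implicit Variational Inference}
In a semi-implicit family, $Q(\x)$ is the marginal of
$Q(\x,\z)=Q_{\bm{\phi}}(\tau)Q_{\bm{\psi}}(\z|\tau)Q_{\bm{\psi}}(\q|\tau,\z)$,
where $\z$ is a hidden variable.
Let $R(\z|\x)=R_{\bm{\xi}}(\z|\tau,\q)$ be a reverse model.
Independently for $k=1,\ldots,K$, draw $(\x^k,\z^{k,0})$ from $Q$, and then draw $\z^{k,1},\z^{k,2},\ldots$ independently from $R(\cdot|\x^k)$.
For $J\geq0$, the \emph{multi-sample importance weighted lower bound} (MIWLB) is
\begin{equation}\label{eq:miwlb}
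L_w^{K,J}=\E\log\left(\frac1K\sum_{k=1}^K
\frac{P(\x^k,\Y)}{\frac1{J+1}\sum_{j=0}^J\frac{Q(\x^k,\z^{k,j})}{R(\z^{k,j}|\x^k)}}\right).
\end{equation}
For these ratios to be defined, $R(\z|\x)$ must be positive at $Q$-almost every $(\x,\z)$.
We take this as part of the definition, as do \citet[Theorem A.1]{sobolev2019}.
It holds automatically for the normal reverse models of \citet{xie2024}.

The \emph{multi-sample semi-implicit lower bound} (MSILB), written $L^{K,J}$, is the special case $R(\z|\x)=Q_{\bm{\psi}}(\z|\tau)$.
The ratio $Q(\x,\z)/R(\z|\x)$ is then read as $Q_{\bm{\phi}}(\tau)Q_{\bm{\psi}}(\q|\tau,\z)$, so the mixing distribution need not have a density.

\section{Methodology}\label{sec:method}
We first study the density estimate attached to one particle.
We then observe that the quantity inside the logarithm in equation \eqref{eq:miwlb} is linear in the reciprocals of these estimates.

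\subsection{Reciprocal Weights of a Single Particle}
Let $w(\x,\z)=Q(\x,\z)/\{Q(\x)R(\z|\x)\}$, which for the MSILB means $Q_{\bm{\psi}}(\q|\tau,\z)/Q_{\bm{\psi}}(\q|\tau)$.
In both cases Bayes' rule gives
\begin{equation}\label{eq:bayes}
Q(\mathrm{d}\z|\x)=w(\x,\z)\,R(\mathrm{d}\z|\x)
\end{equation}
for $Q$-almost every $\x$.
No other property of the variational family will be needed.

\begin{definition}[Average Weight]\label{def:weight}
A particle is a sequence $(\x,\z^0,\z^1,\ldots)$ such that $(\x,\z^0)\sim Q$ and, given this pair, $\z^1,\z^2,\ldots$ are independent draws from $R(\cdot|\x)$.
Its weights and average weights are
\[
w_j=w(\x,\z^j),\qquad W_J=\frac{w_0+\cdots+w_J}{J+1}.
\]
\end{definition}

By equation \eqref{eq:bayes}, all weights are finite and $w_0>0$ almost surely.
Hence $0<W_J<\infty$ almost surely.

\begin{proposition}\label{prop:key}
For every $J\geq0$, almost surely,
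\[
\E\left[\frac1{W_J}\,\middle|\,\x\right]\leq1,
\qquad
\E\left[\frac1{W_J}\,\middle|\,\x,W_{J+1}\right]\leq\frac1{W_{J+1}}.
\]
\end{proposition}
\begin{proof}
Write $\Et$ for expectation when $\z^0$ is also drawn from $R(\cdot|\x)$, so that all the weights are i.i.d.\ given $\x$.
Let $G\geq0$ be a bounded measurable function of $(\x,W_{J+1})$, and let $I\in\{J,J+1\}$.
With the convention $0/0=0$,
\begin{equation}\label{eq:key}
\E\left[\frac{G}{W_I}\right]
=\Et\left[w_0\frac{G}{W_I}\right]
=\frac1{I+1}\sum_{j=0}^I\Et\left[w_j\frac{G}{W_I}\right]
=\Et\left[G\,\mathbf{1}\{W_I>0\}\right].
\end{equation}
The first equality is equation \eqref{eq:bayes}.
The second holds because exchanging $w_0$ with $w_j$, for $j\leq I$, changes neither $W_I$ nor $G$.
If $G$ depends only on $\x$, the right-hand side is at most $\Et G=\E G$, which gives the first claim.
Since $W_J>0$ implies $W_{J+1}>0$, we also have $\E[G/W_J]\leq\E[G/W_{J+1}]$ for every $G$, which is the second.
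\end{proof}

\subsection{Multi-sample Lower Bounds}
Let $W_J^k$ be the average weight of the $k$-th particle, and put
\begin{equation}\label{eq:Z}
a_k=\frac{P(\x^k,\Y)}{K\,Q(\x^k)},\qquad
Z=\sum_{k=1}^K a_k,\qquad
Z_J=\sum_{k=1}^K\frac{a_k}{W_J^k}.
\end{equation}
Equations \eqref{eq:mlb} and \eqref{eq:miwlb} now read $L^K=\E\log Z$ and $L_w^{K,J}=\E\log Z_J$.
Summing Proposition \ref{prop:key} over the particles and applying Jensen's inequality leads to the following result (Appendix \ref{app:proof}).

\begin{theorem}[Monotonicity and Convergence; \citet{xie2024}]\label{thm:main}
For every $K\geq1$ and all $\bm{\phi},\bm{\psi},\bm{\xi}$, the MLB and the MIWLB are well defined in $[-\infty,\infty)$ and satisfy
\[
L_w^{K,J}\leq L_w^{K,J+1}\leq L^K\qquad\text{for all }J\geq0.
\]
If $L_w^{K,m}>-\infty$ for at least one $m$, then $\lim_{J\to\infty}L_w^{K,J}=L^K$.
The same statements hold for the MSILB $L^{K,J}$.
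\end{theorem}

\citet{xie2024} state no finiteness condition, although they treat the bounds as finite when subtracting them.
Nothing is lost by making it explicit.
If it fails, the sequence is identically $-\infty$, so the limit statement is trivial when $L^K=-\infty$ and false otherwise.
Thus the limit is established in every case in which it is true.

\section{Example and Comparison}\label{sec:examples}
This section is not needed for the proof of Theorem \ref{thm:main}.

\subsection{Necessity of the Finiteness Condition}
We show that $L^K$ can be finite while $L_w^{K,J}=-\infty$ for all $J$, even with lognormal branch lengths and a diagonal normal reverse model.
The example works for every $K$.

\paragraph{Target}
Take three taxa, so that there is one unrooted topology, with branch lengths $q_1,q_2,q_3$.
Use the Jukes-Cantor substitution model and independent exponential priors.

\paragraph{Variational Family}
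Under $Q$, let $q_1,q_2,q_3$ be standard lognormal and $z_1,z_2,z_3$ be standard normal, all independent.
Under $R(\cdot|\x)$, let the $z_i$ be independent centered normals with standard deviations $e^{-q_i}$.
Then
\[
\log w(\x,\z)=\sum_{i=1}^3\left\{\tfrac12z_i^2(e^{2q_i}-1)-q_i\right\}.
\]

\paragraph{Lower Bounds}
Each transition probability along edge $i$ lies between $(1-e^{-4q_i/3})/4$ and $1$.
Hence $|\log\{P(\x,\Y)/Q(\x)\}|$ is at most a constant times $\sum_i(1+q_i+\log^2q_i)$.
This is integrable, so $L^K$ is finite.

Now let $U=\min_k(z_1^{k,0})^2$ and $V=\min_k q_1^k$.
Since $W_J^k\geq w(\x^k,\z^{k,0})/(J+1)$, we have
\[
\log Z_J\leq\log Z+\log(J+1)+\sum_{k,i}q_i^k-\tfrac12U(e^{2V}-1).
\]
The first three terms on the right are integrable.
In the last, $U$ and $V$ are independent, $\E U>0$, and
\[
\E e^{2V}\geq e^{2t}\Pr(q_1>t)^K\longrightarrow\infty\qquad(t\to\infty),
\]
because $\log\Pr(q_1>t)\sim-\frac12\log^2t$.
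Therefore $L_w^{K,J}=-\infty$ for every $J$.

\subsection{Comparison with the Original Proof}
The argument of \citet[Appendix B]{xie2024} first symmetrizes the joint law of all $K$ particles.
It then introduces two auxiliary functions on this joint space, each containing a ratio of two $K$-term sums.
Most of the work goes into showing that they are probability densities, in one case by averaging over $K$ random index subsets.
The gaps are finally identified as KL divergences.
Here the auxiliary densities, the random subsets and the integrals over $K$ particles all disappear, and their place is taken by equation \eqref{eq:key}.

For the limit, the original proof appeals to the strong law of large numbers.
This gives $Z_J\to Z$ almost surely, which by the example above does not ensure convergence of the expected logarithms.
Step 3 of Appendix \ref{app:proof} supplies the missing part by reusing monotonicity for a truncated logarithm.

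\section{Conclusion}\label{sec:conclusion}
We derived the lower bound property, monotonicity and convergence of the MSILB and the MIWLB from one identity for a single particle.
The identity also explains why extra samples help.
When $w$ is everywhere positive, as it is for the lognormal and normal models of \citet{xie2024}, the indicator in equation \eqref{eq:key} equals one and Proposition \ref{prop:key} holds with equality.
Then $Z_{J+1}$ is a conditional expectation of $Z_J$.
In other words, adding an extra sample Rao-Blackwellizes the marginal likelihood estimator, and so cannot increase its variance.

\paragraph{Limitations}
The proof gives no rate of convergence in $J$.
It also uses the independence of the $K$ particles, as the original does, and so does not address objectives that share extra samples between particles.

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2010)]{andrieu2010}
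C.~Andrieu, A.~Doucet and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
\emph{Journal of the Royal Statistical Society, Series B}, 72(3):269--342, 2010.

\bibitem[Burda et~al.(2016)]{burda2016}
Y.~Burda, R.~Grosse and R.~Salakhutdinov.
Importance weighted autoencoders.
In \emph{International Conference on Learning Representations}, 2016. arXiv:1509.00519.

\bibitem[Domke and Sheldon(2018)]{domke2018}
J.~Domke and D.~Sheldon.
Importance weighting and variational inference.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1808.09034.

\bibitem[Durrett(2019)]{durrett2019}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Fifth edition, Cambridge University Press, 2019.

\bibitem[Lew et~al.(2022)]{lew2022}
A.~K. Lew, M.~Cusumano-Towner and V.~K. Mansinghka.
Recursive Monte Carlo and variational inference with auxiliary variables.
In \emph{Uncertainty in Artificial Intelligence}, 2022. arXiv:2203.02836.

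\bibitem[Mattei and Frellsen(2022)]{mattei2022}
P.-A. Mattei and J.~Frellsen.
Uphill roads to variational tightness: monotonicity and Monte Carlo objectives.
arXiv:2201.10989, 2022.

\bibitem[Molchanov et~al.(2019)]{molchanov2019}
D.~Molchanov, V.~Kharitonov, A.~Sobolev and D.~Vetrov.
Doubly semi-implicit variational inference.
In \emph{Artificial Intelligence and Statistics}, 2019. arXiv:1810.02789.

\bibitem[Sobolev and Vetrov(2019)]{sobolev2019}
A.~Sobolev and D.~Vetrov.
Importance weighted hierarchical variational inference.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.03290.

\bibitem[Xie et~al.(2024)]{xie2024}
T.~Xie, F.~A. Matsen IV, M.~A. Suchard and C.~Zhang.
Variational Bayesian phylogenetic inference with semi-implicit branch length distributions.
arXiv:2408.05058, 2024.

\bibitem[Yin and Zhou(2018)]{yin2018}
M.~Yin and M.~Zhou.
Semi-implicit variational inference.
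In \emph{International Conference on Machine Learning}, 2018. arXiv:1805.11183.

\bibitem[Zhang and Matsen(2019)]{zhang2019}
C.~Zhang and F.~A. Matsen IV.
Variational Bayesian phylogenetic inference.
In \emph{International Conference on Learning Representations}, 2019.

\end{thebibliography}

\appendix
\section{Theoretical Results}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}
We use the notation of equation \eqref{eq:Z}.
Since equation \eqref{eq:bayes} holds for both objectives, one proof covers both.

\paragraph{Step 1}
We sum over the particles.
They are independent, so conditioning on the other particles does not affect Proposition \ref{prop:key} for particle $k$.
As $a_k\geq0$ is a function of $\x^k$,
\begin{equation}\label{eq:sum}
\E[Z_J\,|\,\x^{1:K}]\leq Z,
\qquad
\E[Z_J\,|\,\x^{1:K},W_{J+1}^{1:K}]\leq Z_{J+1}
\qquad(J\geq0).
\end{equation}
In particular, $\E Z_J\leq\E Z\leq P(\Y)<\infty$.

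\paragraph{Step 2}
Let $f$ be concave and nondecreasing on $(0,\infty)$, with $f(0)=f(0+)$ possibly equal to $-\infty$.
Since $f$ lies below an affine function, $\E f(Z_J)$ and $\E f(Z)$ exist in $[-\infty,\infty)$.
The conditional Jensen inequality and equation \eqref{eq:sum} give
\begin{equation}\label{eq:order}
\E f(Z_J)\leq\E f(Z_{J+1})\leq\E f(Z).
\end{equation}
The choice $f=\log$ yields $L_w^{K,J}\leq L_w^{K,J+1}\leq L^K$.

\paragraph{Step 3}
For the limit we use a truncation of the kind familiar from backward submartingales.
Given $\x$, the weights $w_1,w_2,\ldots$ of a particle are i.i.d.\ with mean one, and $w_0$ is finite.
By the strong law, $W_J^k\to1$ for each $k$, and so $Z_J\to Z$ almost surely.

Suppose that $L_w^{K,m}>-\infty$, so that $\log Z_m$ is integrable.
For $0<\varepsilon\leq1$, write
\[
\log t=\log\max\{t,\varepsilon\}+f_\varepsilon(t),
\qquad f_\varepsilon(t)=\min\{\log(t/\varepsilon),0\}.
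\]
The first term is bounded below, so Fatou's lemma applies to it.
The second is concave and nondecreasing, so equation \eqref{eq:order} gives $\E f_\varepsilon(Z_J)\geq\E f_\varepsilon(Z_m)$ for $J\geq m$.
Therefore
\[
\lim_{J\to\infty}L_w^{K,J}
\geq\E\log\max\{Z,\varepsilon\}+\E f_\varepsilon(Z_m)
\geq L^K+\E f_\varepsilon(Z_m).
\]
As $\varepsilon\downarrow0$, the last term tends to zero by dominated convergence, since $Z_m>0$ almost surely and $|f_\varepsilon(Z_m)|\leq|\log Z_m|$.
Together with Step 2, this gives $\lim_{J\to\infty}L_w^{K,J}=L^K$.
\qed

\end{document}
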